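\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Prp}[1]{\Pr\!\left[#1\right]}
\newcommand{\Ep}[1]{\mathrm{E}\!\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Proof of Concentration for Feature Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature hashing (FH) reduces the dimension of a vector by adding each
coordinate, with a random sign, to a random bucket. Dahlgaard, Knudsen and
Thorup [NIPS'17] gave explicit conditions under which this nearly preserves the
Euclidean norm. Their proof applies a martingale inequality twice, once to the
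error and once to the individual buckets.

We prove their theorem, with the same constants, by an induction on the moments
of the error. The argument needs no tail bound for the buckets, and the only
tail inequality it uses is Markov's. A few more lines give the asymptotically
optimal sufficient condition of Freksen et al.~[NeurIPS'18].
\end{abstract}

\section{Introduction}
Hashing is one of the cheapest ways to make high-dimensional data small. The
feature hashing scheme of Weinberger et al.~\cite{WDLSA09} maps $v\in\R^d$ to
$v'\in\R^{d'}$ using one addition per non-zero coordinate. For a unit vector
$v$ we would like the error $Z=\|v'\|_2^2-1$ to be smaller than $\eps$ in
absolute value, except with probability $O(\delta)$. One collision between two
large coordinates can ruin this, so a guarantee with
$d'=O(\eps^{-2}\log(1/\delta))$ has to restrict $\|v\|_\infty$. This paper is
about the guarantee of Dahlgaard, Knudsen and Thorup~\cite[Theorem~1]{DKT17},
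stated below as Theorem~\ref{thm:main}.

\subsection{The role of large buckets in earlier proofs}
The effect of a coordinate on $Z$ is proportional to the content of the bucket
it lands in, so every analysis must account for large buckets.

In \cite{DKT17} the coordinates are inserted one at a time, which makes the
error a martingale. The proof imports the supermartingale inequality of Fan et
al.~\cite{FGL12} and derives a truncated form of it. A stopping argument
controls the conditional variances. To control the increments, the inequality
is applied again to each bucket over the whole insertion process, and a union
bound is taken.

Kane and Nelson~\cite{KN10} had earlier obtained a weaker guarantee from the
Hanson--Wright inequality and tail bounds for two norms of the collision
matrix. Freksen et al.~\cite{FKL18} later found the asymptotically optimal
condition on $\|v\|_\infty$ by counting edge-labeled Eulerian multigraphs.
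Jagadeesan~\cite{Jag19} reproved and generalized their result by estimating the
moments of one bucket in several regimes and combining the buckets with an
inequality of Lata{\l}a. Skorski~\cite{Sko22} and Skorski et al.~\cite{STT22}
made this route more modular and explicit, using decoupling, majorization and a
Lata{\l}a-type inequality. The short proofs of Cohen et al.~\cite{CJN18}
concern maps that send each coordinate to many buckets and, as observed in
\cite{FKL18}, give only trivial bounds for FH.

\subsection{Our contribution}
We bound the buckets by the error itself. Both are polynomials in the random
signs, and Lemma~\ref{lem:buckets} shows that the even power sums of the buckets
are dominated, \emph{coefficient by coefficient}, by simple polynomials in $Z$.
Such an inequality may be multiplied by any power of $Z$ before taking
expectations, so the dependence between the buckets and the error costs
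nothing. Averaging over the hash values of a single coordinate then bounds
$\Ep{Z^s}$ by lower moments of $Z$, and induction finishes the proof. The
martingale inequality, the truncation, the stopping argument, the tail bound for
buckets and the union bound all disappear, and no cited result takes their
place.

Two of the ingredients are standard. Leaving out one variable to obtain a moment
inequality comes from Stein's method (see e.g.\ Chatterjee~\cite{Cha07}). The
non-negativity of all terms in a moment expansion was used for random
projections by Achlioptas~\cite{Ach03} and in much later work. To our knowledge,
Lemma~\ref{lem:buckets} and its use to close the recursion are new.

\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{0,\dots,n-1\}$, $\lg$ for the binary logarithm and $\log$ for
the natural one. (Reading $\log$ as binary would only make the hypothesis of
Theorem~\ref{thm:main} more restrictive.)

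\subsection{Feature hashing}
Let $v\in\R^d$ be a unit vector and put $\beta=\|v\|_\infty$. Let
$h:[d]\to[d']$ and $\sgn:[d]\to\{-1,+1\}$ be truly random, meaning that all
their values are uniform and mutually independent. With $x_a=\sgn(a)v_a$, the
$i$th coordinate $y_i$ of the output $v'$ and the error $Z=\|v'\|_2^2-1$ are
\begin{equation}\label{eq:def}
  y_i=\sum_{a:\,h(a)=i}x_a\,,\qquad
  Z=\sum_{a\ne b:\,h(a)=h(b)}x_ax_b\,.
\end{equation}
Pairs and tuples of indices are always ordered. As the signs are symmetric, we
may and do assume that $v_a\ge0$ for all $a$.

\subsection{Comparing coefficients}
For functions $P,Q$ of $h$ and $\sgn$, write $P\preceq Q$ if, for each fixed
$h$, the difference $Q-P$ equals a polynomial in the signs with non-negative
coefficients. This relation is transitive and respects sums. It differs from
the pointwise order: for instance, $x_a$, $y_i$ and $Z$ are all $\succeq0$. If
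$0\preceq P\preceq Q$ and $0\preceq P'\preceq Q'$, then
\begin{equation}\label{eq:rules}
  0\preceq PP'\preceq QQ'\qquad\text{and}\qquad 0\le\Ep{P}\le\Ep{Q}\,.
\end{equation}
The first rule follows from $QQ'-PP'=(Q-P)Q'+P(Q'-P')$. The second holds
because, given $h$, a product of signs has expectation $0$ or $1$.

\section{Feature Hashing with Truly Random Hashing}
We prove the following statement in Appendix~\ref{app:proofs}.

\begin{theorem}[Dahlgaard, Knudsen and Thorup~\cite{DKT17}]\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $d'\ge16\eps^{-2}\lg(1/\delta)$. For every unit
vector $v\in\R^d$ with
\[
  \|v\|_\infty\le
  \frac{\sqrt{\eps\log(1+4/\eps)}}{6\sqrt{\log(1/\delta)\log(d'/\delta)}}\,,
\]
the output $v'\in\R^{d'}$ of FH with truly random hash functions satisfies
\begin{equation}\label{eq:goal}
  \Prp{1-\eps<\|v'\|_2^2<1+\eps}\ge1-4\delta\,.
\end{equation}
\end{theorem}

The hypothesis on $\|v\|_\infty$ enters only when we substitute parameters into
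a general moment bound, Lemma~\ref{lem:moments}. Another substitution gives the
following corollary of that lemma.

\begin{corollary}\label{cor:tight}
Let $\eps,\delta\in(0,1)$, $p=\lg(1/\delta)$ and $d'\ge16\eps^{-2}p$. Then
\eqref{eq:goal} holds for every unit vector $v\in\R^d$ with
\[
  \|v\|_\infty\le\frac{\sqrt\eps}{8}\,
  \min\left\{\frac{\log(\eps d'/p)}{p},\
  \sqrt{\frac{\log(\eps^2d'/p)}{p}}\right\}.
\]
\end{corollary}

Up to constants, this is the condition of Freksen et al.~\cite{FKL18}. They also
show that its order of magnitude is best possible for failure probability
$\delta$ when $C\eps^{-2}\lg(1/\delta)\le d'<2\eps^{-2}\delta^{-1}$, where $C$
is a constant. We do not reprove that direction.

As usual for moment arguments (see e.g.~\cite{KN10}), limited independence is
enough. Each term of $Z^s$ involves at most $2s$ indices, and we only use
$s\le\lg(1/\delta)$. Both statements therefore remain true when
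$a\mapsto(h(a),\sgn(a))$ is uniform and
$\lceil2\lg(1/\delta)\rceil$-independent.

\section{Conclusion}
Comparing coefficients lets the error of FH control its own buckets, so that its
moments satisfy a closed recursion. The explicit guarantee of \cite{DKT17} and
the optimal sufficient condition of \cite{FKL18}, first proved by quite
different methods, both follow from this recursion.

\appendix
\section{Proofs}\label{app:proofs}
We use the notation of Section~\ref{sec:prelim}. The first lemma rests on the
observation that a product of entries from one bucket is either a power of a
single entry or contains a colliding pair, which is a term of $Z$.

\begin{lemma}\label{lem:buckets}
For every integer $k\ge0$,
\[
  \sum_{i\in[d']}y_i^{2k+2}\ \preceq\
  \beta^{2k}+(2k+1)\,Z\left(2\beta^2+\tfrac54Z\right)^k .
\]
\end{lemma}

\begin{proof}
Fix $h$ and a bucket, and let all indices range over that bucket. Put
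$y=\sum_ax_a$ and $z=\sum_{a\ne b}x_ax_b$, so that $y^2=z+\sum_cx_c^2$ and
$0\preceq z\preceq Z$. Then
\begin{equation}\label{eq:absorb}
  zy^2=z^2+\sum_{a\ne b}(v_a^2+v_b^2)\,x_ax_b
  +\sum_{a,b,c\text{ distinct}}(x_ax_c)(x_bx_c)
  \ \preceq\ z^2+2\beta^2z+\tfrac14z^2 ,
\end{equation}
because the last sum occurs four times in the expansion of $z^2$, once for each
placement of the shared index $c$ in the two pairs.

Now expand $y^{2k+2}$ as a sum over tuples $(a_1,\dots,a_{2k+2})$. A tuple is
either constant or has $a_r\ne a_{r+1}$ for at least one of the $2k+1$ positions
$r$. For a fixed $r$, the tuples with $a_r\ne a_{r+1}$ contribute exactly
$zy^{2k}$. Using this, and then \eqref{eq:absorb} $k$ times, we get
\[
  y^{2k+2}\ \preceq\ \sum_av_a^{2k+2}+(2k+1)\,zy^{2k}
  \ \preceq\ \beta^{2k}\sum_av_a^2+(2k+1)\,z\left(2\beta^2+\tfrac54Z\right)^k .
\]
Summing over the buckets turns $\sum_av_a^2$ into $1$ and $z$ into $Z$.
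\end{proof}

\begin{lemma}\label{lem:moments}
Let $p,t>0$, $A=2p\beta^2/t$ and $B=\sqrt{2A^2+5p^2\beta^2/t}$. If
\begin{equation}\label{eq:cond}
  \cosh A+t\cosh B\le\frac{d't^2}{2p}\,,
\end{equation}
then $\Ep{Z^s}\le t^s$ for all integers $0\le s\le p$, and
$\Prp{|Z|\ge2t}\le4\cdot2^{-p}$.
\end{lemma}

\begin{proof}
We use induction on $s$. The case $s=0$ is trivial, so let $1\le s\le p$. Define
$y_i^{(j)}$ and $Z^{(j)}$ by deleting from \eqref{eq:def} all terms that contain
$x_j$. Let $u_j=y^{(j)}_{h(j)}$ be the sum of the other entries in the bucket of
$j$. Then $Z=\sum_jx_ju_j$, and $Z=Z^{(j)}+2x_ju_j$ for each $j$. Hence
\[
  \Ep{Z^s}=\sum_j\Ep{x_ju_j\,\bigl(Z^{(j)}+2x_ju_j\bigr)^{s-1}} .
\]
Expand by the binomial theorem, and average over $\sgn(j)$ and $h(j)$ with all
other hash values fixed. The sign removes the odd powers of $x_j$, and $u_j$ is
a uniformly chosen one of the $d'$ numbers $y_i^{(j)}$. With $k$ ranging over the
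integers $0\le k\le s/2-1$, this gives
\begin{align*}
  \Ep{Z^s}
  &=\frac2{d'}\sum_k\binom{s-1}{2k+1}4^k\sum_jv_j^{2k+2}\,
    \Ep{\bigl(Z^{(j)}\bigr)^{s-2k-2}\sum_i\bigl(y_i^{(j)}\bigr)^{2k+2}}\\
  &\le\frac{2p}{d'}\sum_k\frac{(2p\beta)^{2k}}{(2k+1)!}\,
    \Ep{Z^{s-2k-2}\Bigl(\beta^{2k}
    +(2k+1)\,Z\bigl(2\beta^2+\tfrac54Z\bigr)^k\Bigr)} .
\end{align*}
Here the expectations are compared by \eqref{eq:rules}, using
$0\preceq Z^{(j)}\preceq Z$, $0\preceq y_i^{(j)}\preceq y_i$ and
Lemma~\ref{lem:buckets}. For the coefficients we used
$\binom{s-1}{2k+1}\le p^{2k+1}/(2k+1)!$ and $\sum_jv_j^{2k+2}\le\beta^{2k}$.

Inside the last expectation is a polynomial in $Z$ of degree less than $s$ with
non-negative coefficients. By the induction hypothesis, replacing $Z$ by $t$
gives an upper bound. Since $(2p\beta/t)^2(2\beta^2+\frac54t)=B^2$, we obtain
\[
  \Ep{Z^s}\le\frac{2p}{d'}\,t^{s-2}
  \sum_k\left(\frac{A^{2k}}{(2k+1)!}+t\,\frac{B^{2k}}{(2k)!}\right)
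  \le\frac{2p}{d'}\,t^{s-2}\,(\cosh A+t\cosh B)\le t^s .
\]
This completes the induction. Markov's inequality for the largest even integer
$s\le p$ now gives $\Prp{|Z|\ge2t}\le2^{-s}\le4\cdot2^{-p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta<1/4$, since otherwise there is nothing to prove. We apply
Lemma~\ref{lem:moments} with $p=\lg(1/\delta)>2$ and $t=\eps/2$, for which its
tail bound is \eqref{eq:goal}. The right side of \eqref{eq:cond} is at least
$2$, so it suffices to show that the left side is at most $2$.

Let $\ell=\log(1+4/\eps)$, and note that $\ell>\log5>4/3$. From $\log2>2/3$ and
$d'\ge32/\eps^2\ge e^\ell$ we get $\log(1/\delta)\ge2p/3$ and
$\log(d'/\delta)\ge\max\{\ell,2p/3\}$. The hypothesis on $\|v\|_\infty$
therefore yields
\[
  \frac{p\beta^2}{t}\le\frac{\ell}{12\max\{\ell,2p/3\}}
  =\min\left\{\frac1{12},\frac{\ell}{8p}\right\}.
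\]
Thus $A\le\frac16$ and $B^2\le\frac1{18}+\frac58\ell\le\frac23\ell$. As
$\cosh x\le e^{x^2/2}$, we conclude that
\[
  \cosh A+t\cosh B\le e^{1/72}+\frac\eps2\left(1+\frac4\eps\right)^{1/3}
  \le e^{1/72}+\frac{5^{1/3}}2<\frac98+\frac78=2\,.\qedhere
\]
\end{proof}

The remaining calculation is needed only for Corollary~\ref{cor:tight}.

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
We check \eqref{eq:cond} with $t=\eps/2$. Put $R=\eps^2d'/p$ and $S=R/\eps$, so
that $S\ge R\ge16$ and the right side of \eqref{eq:cond} equals $R/8$. The
hypothesis gives $A\le\frac1{16}\log R$ and
$B^2\le(\frac1{128}+\frac{10}{64})\log^2S\le(\frac5{12}\log S)^2$. For
$\theta\in[0,1]$, the function
$\cosh(\theta\log x)/x=\frac12(x^{\theta-1}+x^{-\theta-1})$ decreases in $x$.
Comparing with $x=16$, we find
\[
  \cosh A+t\cosh B
  \le\frac R{16}\cosh\left(\tfrac14\log2\right)
    +\frac{\eps S}{32}\cosh\left(\tfrac53\log2\right)
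  \le\frac R{16}\cdot\frac98+\frac R{32}\cdot\frac74=\frac R8\,.\qedhere
\]
\end{proof}

\end{document}
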